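# Discretization Mismatch in Fourier Neural Operators Is Uniform over Refinements at Every Positive Regularity, with Sharp Dependence on the Mode Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) can be run on any uniform grid, but its output depends on the grid. A recent theorem bounds this discretization mismatch error (DME) by $O(1/N)$, uniformly over the dyadic refinements of a grid of size $N$. It treats one layer, one dimension, and inputs in $H^s$ with $s>3/2$. The known Sobolev rate $N^{-s}$ for deep networks requires $s>d/2$. We prove refinement-uniform bounds for every $s>0$, in every dimension and at every depth. For $s\le1$, the activation only needs to be Lipschitz. The bounds hold in $L^p$ with respect to the offset of the grids, exactly when $H^s\subset L^p$. The largest mismatch over all nested refinements has order $N^{-s}$, independently of the number $J$ of retained modes per axis. For the largest mismatch over all pairs of resolutions at least $N$, the optimal constant in front of $N^{-s}$ has order $J^{1/2-s/d}$ if $s<d/2$, $\sqrt{1+\log J}$ if $s=d/2$, and $1$ if $s>d/2$. At $s=0$, no refinement-uniform bound exists. The main tool is an endpoint maximal inequality for the aliasing error of a truncated discrete Fourier transform.

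## 1 Introduction

### 1.1 Background

FNOs (Li et al., 2021) learn maps between function spaces by alternating pointwise nonlinearities with Fourier multipliers. Their weights do not refer to a grid, so a trained model is often evaluated at several resolutions. An implementation, however, replaces each Fourier coefficient by a Riemann sum. Two resolutions therefore give different predictions, even at points that they share. Gao et al. (2025) named the difference between two discretizations the discretization mismatch error.

### 1.2 Motivation

Anonymous (2026, Theorem 3.5) compares grids of sizes $N=2^n$ and $M=2^rN$ at their common points. For a single layer in dimension one and $a\in H^s$ with $s>3/2$, the stated bound is
$$
\frac{L_\sigma C_f(a)D^3(2k_{\max}+1)}{2}\,(1-2^{-r})\,\frac1N. \tag{1}
$$
Here $L_\sigma$ is the Lipschitz constant of the activation, $D$ bounds the weights, and $C_f(a)\ge\|a'\|_\infty$. The bound is uniform in the refinement level $r$. That paper leaves open whether such uniformity survives for less regular inputs.

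For deep FNOs with smooth activations, Lanthaler et al. (2024) prove a root-mean-square error $O(N^{-s})$ between the discrete and continuous networks when $s>d/2$. Bendahi et al. (2026) extend this analysis to other kernels and to nonsmooth activations. Dilen et al. (2026) replace the grid by a rank-1 lattice under mixed smoothness assumptions. For a related architecture, Xu et al. (2026) obtain aliasing errors $O(N^{-1})$ for piecewise Lipschitz fields.

When $s\le d/2$, the $H^s$ norm does not control samples on a prescribed grid, so the position of the grid has to be generic. For one pair of resolutions, averaging over that position reduces the problem to Parseval's identity. Uniformity over refinements is harder, because each refinement has its own bad positions.

This difficulty is classical for Riemann sums; see Ruch and Weber (2006). They converge almost everywhere along a divisibility chain (Jessen, 1934), but can diverge almost everywhere along all integers, even for bounded functions (Rudin, 1964). Marcinkiewicz and Salem (1940) proved convergence under positive smoothness by summing the squared errors. That method cannot give the optimal uniform rate for $s<1/2$. Indeed, if $n=L!$ and $N=n/L$, the squared errors of $e^{2\pi inx}$ over all sizes $M\ge N$ add up to $L$, while the desired bound is of order $L^{2s}$.

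> *For which inputs is the mismatch controlled at all finer resolutions simultaneously, and what does this uniformity cost?*

### 1.3 Contribution

Write $J=2k_{\max}+1$. We let all grids pass through an offset $x\in\mathbb T^d$. We take the largest mismatch over resolutions and common points first, and the $L^p$ norm in $x$ afterwards.

#### 1.3.1 Nested refinements

For $s>0$ and $H^s\subset L^p$, the largest mismatch between the size $N$ and all sizes $mN$ is $O(N^{-s})$, with no dependence on $J$ (Theorem 3.5). The critical Sobolev exponent is included. The rate and both conditions on $(s,p)$ are optimal (Theorem 4.1).

#### 1.3.2 Arbitrary resolutions

If both sizes range over all integers at least $N$, the same bound holds with the additional factor
$$
\omega_s(J):=\Big(\sum_{i=1}^J i^{-2s/d}\Big)^{1/2}\asymp
\begin{cases}J^{1/2-s/d},&0<s<d/2,\\ \sqrt{1+\log J},&s=d/2,\\ 1,&s>d/2.\end{cases}
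$$
This factor is attained, up to a constant, at $N=J$. Thus uniformity over resolutions costs nothing in the rate, but at or below the continuity threshold it has a price in the mode cutoff.

#### 1.3.3 Comparison with existing DME bounds

Table 1: Sobolev bounds for the discretization error of FNOs.

| | Anonymous (2026) | Lanthaler et al. (2024) | This paper |
|---|---|---|---|
| Depth, dimension | one, one | arbitrary | arbitrary |
| Regularity | $s>3/2$ | $s>d/2$ | $s>0$, which is necessary |
| Activation | Lipschitz | smooth | Lipschitz if $s\le1$ or one layer; otherwise see Remark 3.2 |
| Comparison | dyadic refinements | grid against continuum | all pairs of grids at once |
| Norm on the grid | maximum | root mean square | maximum |
| Offsets | fixed | fixed | almost all; all if $s>d/2$ |
| Bound | $JC_f(a)N^{-1}$ | $O(N^{-s})$ | $N^{-s}$ (nested), $\omega_s(J)N^{-s}$ (all pairs) |

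For $s>d/2$ and smooth activations, the order $N^{-s}$ is due to Lanthaler et al. The main new content is the range $0<s\le d/2$, with the sharp integrability and the sharp dependence on $J$. Corollary 3.6 also improves the constant in (1) by a factor of at least $J/3$.

## 2 Preliminaries

Table 2: Notation.

| Notation | Description |
|---|---|
| $e(t)$ | $\exp(2\pi it)$ |
| $\lvert\cdot\rvert$, $\lvert\cdot\rvert_\infty$ | Euclidean and maximum norms of a vector |
| $\lVert\cdot\rVert_p$ | norm of $L^p(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ |
| $[f]_s$ | $(\sum_{\xi\ne0}\lvert\xi\rvert^{2s}\lvert\hat f(\xi)\rvert^2)^{1/2}$ |
| $\Lambda_N$ | $\{0,1/N,\dots,(N-1)/N\}^d$ |
| $K$ | $\{k\in\mathbb Z^d:\lvert k\rvert_\infty\le k_{\max}\}$, with $k_{\max}\ge0$ |
| $\gamma(p)$ | $d(1/2-1/p)$ |

All grid sizes are at least $J$, so the retained modes are distinct on every grid.

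### 2.1 Architecture of the discretized FNO

Let $a:\mathbb T^d\to\mathbb R^{d_a}$ be a square-integrable Borel function. The continuous FNO of depth $T$ is given by $v_0=Pa$,
$$
v_{t+1}(y)=\sigma\Big(W_tv_t(y)+\sum_{k\in K}R_t^k\,\hat v_t(k)\,e(k\cdot y)+b_t\Big),\qquad \Psi_\theta(a)=Qv_T. \tag{2}
$$
The matrix $R_t^{-k}$ is the entrywise conjugate of $R_t^k$.

The discretized FNO $\Psi_\theta^{N,x}(a)$ is defined on $x+\Lambda_N$ by the same recursion, with each Fourier coefficient replaced by
$$
\mathsf{DFT}_{N,x}(u)(k)=N^{-d}\sum_{y\in x+\Lambda_N}u(y)e(-k\cdot y).
$$
The phases $e(\pm k\cdot x)$ cancel in (2). This is therefore the usual implementation applied to the samples of $a(x+\cdot)$, and $x=0$ gives the standard grid.

### 2.2 Parameterization

The parameter $\theta=(P,Q,(W_t,b_t,(R_t^k)_{k\in K})_{t<T})$ is the same for all grids and offsets. The channel widths are arbitrary.

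### 2.3 Pointwise discretization mismatch error

For sizes $M,M'$, put
$$
E_{M,M'}(x)=\max_{y\in(x+\Lambda_M)\cap(x+\Lambda_{M'})}\big|\Psi_\theta^{M,x}(a)(y)-\Psi_\theta^{M',x}(a)(y)\big|.
$$
The intersection always contains $x$. We study
$$
E_N^{\rm nest}(x)=\sup_{m\ge1}E_{N,mN}(x),\qquad E_N^{\rm all}(x)=\sup_{M,M'\ge N}E_{M,M'}(x).
$$
Changing $a$ on a null set changes these functions only on a null set. The quantity bounded in (1) is $E_{N,2^rN}(0)$.

Both are controlled through the aliasing error
$$
\mathsf A_Mf(x)=\Big(\sum_{k\in K}\big|\mathsf{DFT}_{M,x}(f)(k)-\hat f(k)\big|^2\Big)^{1/2}.
$$

## 3 Main results

**Assumption 3.1.**

- **(A1)** The input $a$ belongs to $H^s$, and $(s,p)$ is *admissible*. This means that $s>0$ and either $2\le p<\infty$ and $s\ge\gamma(p)$, or $p=\infty$ and $s>d/2$.
- **(A2)** The activation $\sigma$ is $L_\sigma$-Lipschitz for the Euclidean norm.
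- **(A3)** The operator norms of $P,Q,W_t$ are at most $D$, and $\sum_{k\in K}\|R_t^k\|_{\rm F}^2\le D^2$ for each $t$.

Put $\Gamma=2L_\sigma D$. In terms of the continuous hidden states (2), define
$$
V_s=L_\sigma D^2\sum_{t=0}^{T-1}\Gamma^{T-1-t}[v_t]_s.
$$

**Remark 3.2.** For $p\ge2$, admissibility says exactly that $s>0$ and $H^s\subset L^p$. Condition (A3) follows from the condition $\|\theta\|_2\le D$ used for (1).

Lemma 3.3 bounds $V_s$ by the input norm if $s\le1$ or $T=1$. For $s>1$ and $T>1$, the quantity $V_s$ is finite if $a$ is also bounded and $\sigma$ is a $C^\infty$ function applied componentwise. Indeed, smooth functions act by composition on $H^s\cap L^\infty$ (Bahouri et al., 2011, Theorem 2.87, localized to the torus).

The first lemma reduces the network error to aliasing errors. The layerwise splitting follows Lanthaler et al. (2024). The proof is in Appendix B.1.

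**Lemma 3.3.** *Under (A2) and (A3), for every $M\ge J$ and every $x$,*
$$
\max_{y\in x+\Lambda_M}\big|\Psi_\theta^{M,x}(a)(y)-\Psi_\theta(a)(y)\big|\le L_\sigma D^2\sum_{t=0}^{T-1}\Gamma^{T-1-t}\,\mathsf A_Mv_t(x). \tag{3}
$$
*If $0<s\le1$ or $T=1$, then $V_s\le TL_\sigma D^3\Gamma^{T-1}[a]_s$.*

For a single size, Parseval's identity gives $\|\mathsf A_Mf\|_2\le(M/2)^{-s}[f]_s$. The central step is to put a supremum over $M$ inside the norm. This is done in Appendices B.2 and B.3.

**Lemma 3.4 (Maximal aliasing inequality).** *Let $(s,p)$ be admissible. There is $C=C(d,s,p)$ such that, for all $f\in H^s(\mathbb T^d;\mathbb C^n)$ and all $N\ge J$,*
$$
\Big\|\sup_{M\ge N}\mathsf A_Mf\Big\|_p\le C\,\omega_s(J)\,N^{-s}[f]_s, \tag{4}
$$
$$
\Big\|\sup_{m\ge1}\mathsf A_{mN}f\Big\|_p\le C\,N^{-s}[f]_s. \tag{5}
$$
*Moreover, $N^s\sup_{M\ge N}\mathsf A_Mf\to0$ almost everywhere as $N\to\infty$.*

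The two lemmas give the main theorem and its corollary, proved in Appendix B.4.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and $V_s<\infty$. There is $C=C(d,s,p)$ such that, for every $N\ge J$,*
$$
\boxed{\ \|E_N^{\rm nest}\|_p\le C\,V_s\,N^{-s},\qquad \|E_N^{\rm all}\|_p\le C\,\omega_s(J)\,V_s\,N^{-s}.\ }
$$
*If $s\le1$ or $T=1$, then $V_s$ is automatically finite and may be replaced by $TL_\sigma D^3\Gamma^{T-1}[a]_s$.*

*For almost every $x$, we have $E_N^{\rm all}(x)=o(N^{-s})$. If $s>d/2$ and $a$ is its continuous representative, then $E_N^{\rm all}(x)\le CV_sN^{-s}$ for every $x$.*

**Corollary 3.6.** *Let $d=1$, let $a\in H^1$ be continuous, and assume (A2) and (A3). For all $M,N\ge J$ and every $x$,*
$$
E_{N,M}(x)\le\frac{TL_\sigma D^3\Gamma^{T-1}\|a'\|_2}{2}\Big(\frac1N+\frac1M\Big).
$$

For $T=1$ and $M=2^rN$ with $r\ge1$, this is at most $3L_\sigma D^3\|a'\|_2/(4N)$. In comparison, (1) is at least $JL_\sigma D^3\|a'\|_\infty/(4N)$.

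**Remark 3.7.** Stationary inputs require no shift of the grid. Let $a$ be a jointly measurable, strictly stationary random field, and fix $\theta$. The law of $E_N^{\rm all}(x)$ does not depend on $x$. For $p<\infty$, Fubini's theorem therefore gives
$$
\big(\mathbb E\,E_N^{\rm all}(0)^p\big)^{1/p}\le C\,\omega_s(J)\,N^{-s}\big(\mathbb E\,V_s^p\big)^{1/p}.
$$
The same holds for $E_N^{\rm nest}$ without the factor $\omega_s(J)$.

## 4 Extremal examples

We test Theorem 3.5 against exact examples in place of numerical experiments. They use any componentwise Lipschitz activation with $\sigma(z)-\sigma(-z)=z$, such as ReLU or GeLU.

Take scalar inputs and outputs, two hidden channels, and zero biases. Let $(r_k)_{k\in K}$ be real and even with $\sum_kr_k^2=1$. Set
$$
P=(1,-1)^\top,\quad Q=P^\top,\quad W_0=0,\quad R_0^k=r_kI,\qquad W_t=PQ,\quad R_t^k=0\quad(t\ge1).
$$
Then (A3) holds with $D=2$. At every depth,
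$$
\Psi_\theta^{M,x}(a)(y)=\sum_{k\in K}r_k\,\mathsf{DFT}_{M,x}(a)(k)\,e(k\cdot y). \tag{6}
$$

**Theorem 4.1.** *Fix $d$, $T$, $J$ and $s\ge0$. For suitable networks of the form (6), the following statements hold.*

1. *For every $N\ge J$, there is a nonconstant smooth $a$ with $E_N^{\rm nest}\ge N^{-s}[a]_s$ on a set of measure at least $1/2$.*
2. *If $s>0$ and $N=J$, there is a nonconstant smooth $a$ with $E_N^{\rm all}\ge c\,\omega_s(J)N^{-s}[a]_s$ on a set of measure at least $1/2$. Here $c=c(d,s)>0$.*
3. *If $2\le p\le\infty$ and $(s,p)$ is not admissible, then for every $N\ge J$ the ratio $\|E_N^{\rm nest}\|_p/[a]_s$ is unbounded over nonconstant $a\in H^s$. This includes $s=0$, $p=2$.*

The proof is in Appendix B.5. In all these examples $v_1,\dots,v_T$ are constant, so $V_s$ is a fixed multiple of $[a]_s$. They show that the rate, the factor $\omega_s(J)$, and the range of $(s,p)$ in Theorem 3.5 cannot be improved.

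## 5 Conclusion

Any positive Sobolev regularity controls the pointwise DME at all finer resolutions simultaneously, at the optimal rate and for almost every position of the grids. Nested refinements of a fixed grid incur no dependence on the mode cutoff. Allowing both resolutions to vary costs the factor $\omega_s(J)$.

This factor is optimal among constants valid for all $N\ge J$. We do not determine the best factor when $N$ is much larger than $J$, and we do not claim that the dependence on depth is optimal. Special inputs, such as step functions, may converge faster than the worst case in their Sobolev class.

## References

Anonymous. Refinement does not amplify discretization mismatch in Fourier neural operators. Submission to ICLR 2027, 2026.

B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

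A. Bendahi, A. Fradin, J. Peralez, J. Digne, and M. Nadri. Stability and discretization error of state space model neural operators. arXiv:2605.18905, 2026.

J. Bourgain. Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I. *Geom. Funct. Anal.*, 3, 1993.

J. Dilen, A. Keller, F. Y. Kuo, and D. Nuyens. Fourier neural operators with rank-1 lattice points and hyperbolic cross. arXiv:2606.08871, 2026.

W. Gao, R. Xu, Y. Deng, and Y. Liu. Discretization-invariance? On the discretization mismatch errors in neural operators. In *ICLR*, 2025.

B. Green and A. Walker. Extremal problems for GCDs. *Combin. Probab. Comput.*, 30, 2021.

B. Jessen. On the approximation of Lebesgue integrals by Riemann sums. *Ann. of Math.*, 35, 1934.

S. Lanthaler, A. M. Stuart, and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.

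Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. M. Stuart, and A. Anandkumar. Fourier neural operator for parametric partial differential equations. In *ICLR*, 2021.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

J. Marcinkiewicz and R. Salem. Sur les sommes riemanniennes. *Compositio Math.*, 7, 1940.

H. L. Montgomery. *Topics in Multiplicative Number Theory*. Springer, 1971.

H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika*, 20, 1973.

J.-J. Ruch and M. Weber. On Riemann sums. *Note Mat.*, 26, 2006.

W. Rudin. An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.*, 15, 1964.

G. Xu, J. Tang, and J. Li. Discretization-invariant unrolled image reconstruction with Nemytskii neural operators. arXiv:2611.35259, 2026.

## A Preliminaries

### A.1 Classical tools

For a nonzero integer $n$, let $\tau(n)$ be the number of its positive divisors, and $\tau_U(n)$ the number of those not exceeding $U$. We use three classical facts.

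- **Divisor bound.** For every $\varepsilon>0$, we have $\tau(n)\le C_\varepsilon|n|^\varepsilon$.
- **Dirichlet's theorem.** For $x\in\mathbb R^d$ and $n_0\in\mathbb N$, some integer $1\le q\le n_0^d$ satisfies $\operatorname{dist}_\infty(qx,\mathbb Z^d)\le1/n_0$.
- **Dual large sieve** (Montgomery and Vaughan, 1973). If the numbers $\vartheta_i$ are $\delta$-separated modulo one, then
$$
\sum_{j=1}^n\Big|\sum_ic_ie(j\vartheta_i)\Big|^2\le(n+\delta^{-1})\sum_i|c_i|^2.
$$

The next two lemmas are also known in substance. The first is the moment argument for truncated divisor functions used by Bourgain (1993). The second is the ball-growing decomposition of Awerbuch and Peleg (1990) and Linial and Saks (1993).

**Lemma A.1.** *Let $\delta>0$, $r\in\mathbb N$, $B\ge2$ and $U=B^r$. For all positive integers $n$ and $\alpha\le U$,*
$$
\#\{1\le j\le n:\tau_U(\alpha j)>B^\delta\}\le C_{\delta,r}\,n/B.
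$$

*Proof.* Every divisor of $\alpha j$ is a divisor of $\alpha$ times a divisor of $j$. Hence $\tau_U(\alpha j)\le\tau(\alpha)\tau_U(j)\le CB^{\delta/2}\tau_U(j)$. Fix an integer $q\ge4/\delta$. By the divisor bound,
$$
\sum_{j\le n}\tau_U(j)^q\le\sum_{l_1,\dots,l_q\le U}\frac{n}{\operatorname{lcm}(l_1,\dots,l_q)}\le n\sum_{l\le U^q}\frac{\tau(l)^q}{l}\le CnB.
$$
Markov's inequality bounds the count by $CnB^{1-q\delta/2}\le Cn/B$. ∎

**Lemma A.2.** *Let $r\in\mathbb N$. The vertices of a graph with $m\ge1$ vertices can be partitioned into clusters, each within distance $r$ of a center vertex. The clusters can be colored with at most $1+m^{1/r}\log m$ colors so that no edge joins distinct clusters of the same color.*

*Proof.* For each new color, let $V$ be the set of uncolored vertices. Pick a vertex of $V$, and let $\mathcal B_i$ be its ball of radius $i$ in the graph induced on $V$. Since $\#\mathcal B_r\le m$, some $i<r$ satisfies $\#\mathcal B_{i+1}\le m^{1/r}\#\mathcal B_i$. Make $\mathcal B_i$ a cluster of the current color and remove $\mathcal B_{i+1}$ from $V$. Repeat until $V$ is empty.

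No edge joins two of these clusters, and together they contain at least a fraction $m^{-1/r}$ of the previously uncolored vertices. After $t$ colors, at most $m\exp(-tm^{-1/r})$ vertices remain. This is less than one once $t>m^{1/r}\log m$. ∎

### A.2 An overlap estimate

The next lemma limits the number of grids that alias a typical frequency into the retained band.

**Lemma A.3.** *Let $N\ge J$ and $L\ge1$ be integers, and let $\mathcal M$ be a nonempty set of integers in $[N,2N)$. Put*
$$
h=\lceil\#\mathcal M/J\rceil,\qquad \nu(t)=\#\{M\in\mathcal M:\operatorname{dist}(t,M\mathbb Z)<J\}.
$$
*For each integer $M_0\in[N,2N)$, at most $24Lh^3/J$ multiples $t$ of $M_0$ in $[NL,2NL)$ satisfy $\nu(t)>400J$.*

*Proof.* Let $t\in[NL,2NL)$. If $|t-iM|<J$ for some integer $i$ and $M\in[N,2N)$, then $\max(1,L/4)\le i\le2L$. Each such $i$ allows at most $1+8J/L$ values of $M$. Thus $\nu(t)\le2L+16J$. Also $\nu(t)\le hJ$. We may therefore assume that $L>J$ and $h\ge16$.

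Divide $[N,2N)$ into $Lh$ equal half-open intervals. Let $\mathcal M'$ be the set of left endpoints of those that meet $\mathcal M$, so that $\#\mathcal M'\le hJ$. On each interval, $t/M$ varies by at most $2/h$. Since $\#\mathcal M\le N$, we also have $J/N\le2/h$.

If $|t-iM|<J$, the left endpoint $\mu$ of the interval containing $M$ therefore satisfies $|t/\mu-i|\le4/h\le1/4$. This determines $i$, so each interval contributes at most $9$ to $\nu(t)$. Hence
$$
\nu(t)\le9\,\#\{\mu\in\mathcal M':\operatorname{dist}(t/\mu,\mathbb Z)\le4/h\}.
$$

Let $h_0=\lfloor h/8\rfloor\ge h/16$. The function $|h_0^{-1}\sum_{l=0}^{h_0-1}e(lu)|^2$ is at least $4/\pi^2$ when $\operatorname{dist}(u,\mathbb Z)\le4/h$. Its Fourier coefficients lie in $[0,1/h_0]$ and vanish for $|l|\ge h_0$. With $S_l(t)=\sum_{\mu\in\mathcal M'}e(lt/\mu)$, we obtain
$$
\nu(t)\le\frac{9\pi^2}{4}\Big(16J+2\max_{1\le l<h}|S_l(t)|\Big).
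$$
Thus $\nu(t)\le400J$ unless $|S_l(t)|>J$ for some $1\le l<h$.

For fixed $l$, the numbers $lM_0/\mu$ lie in $(0,2l)$ and are $l/(4Lh)$-separated. Split them into $4l$ groups, each in an interval of length $1/2$. Within a group they have the same separation modulo one. The Cauchy–Schwarz inequality and the large sieve give
$$
\sum_{j=1}^{2L}|S_l(jM_0)|^2\le4l\,(2L+4Lh/l)\,hJ\le24Lh^2J.
$$
So $|S_l(jM_0)|>J$ for at most $24Lh^2/J$ values of $j$. Summing over $l<h$ proves the lemma. ∎

## B Proofs

### B.1 Proof of Lemma 3.3

Let $u_t$ be the discrete hidden states on $x+\Lambda_M$. Let $\delta_t$ be the maximum of $|u_t-v_t|$ on this grid, so that $\delta_0=0$. Write
$$
\mathsf{DFT}_{M,x}(u_t)-\hat v_t=\mathsf{DFT}_{M,x}(u_t-v_t)+\big(\mathsf{DFT}_{M,x}(v_t)-\hat v_t\big).
$$
Since $M\ge J$, the discrete Bessel inequality bounds the $\ell^2(K)$ norm of the first term by $\delta_t$. The second term has norm $\mathsf A_Mv_t(x)$. By (A2), (A3) and the Cauchy–Schwarz inequality,
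$$
\delta_{t+1}\le\Gamma\delta_t+L_\sigma D\,\mathsf A_Mv_t(x).
$$
Iterating and applying $Q$ gives (3).

The linear part of a continuous layer commutes with translations and has $L^2$ operator norm at most $2D$. Hence
$$
\|v_{t+1}(\cdot+z)-v_{t+1}\|_2\le\Gamma\|v_t(\cdot+z)-v_t\|_2.
$$
For $0<s<1$, Parseval's identity gives
$$
[f]_s^2=c_{d,s}\int_{\mathbb R^d}\|f(\cdot+z)-f\|_2^2\,|z|^{-d-2s}\,dz.
$$
Thus $[v_{t+1}]_s\le\Gamma[v_t]_s$. For $s=1$, the same inequality follows from difference quotients. Finally, $[v_0]_s\le D[a]_s$ for every $s$. These facts give the bound on $V_s$. ∎

### B.2 One block of frequencies and sizes

For $f\in L^2(\mathbb T^d;\mathbb C^n)$, define the vectors and vector-valued sums
$$
F(\eta)=\big(\hat f(k+\eta)\big)_{k\in K},\qquad F_S(x)=\sum_{\eta\in S}F(\eta)e(\eta\cdot x).
$$
Averaging a character over a grid shows that
$$
\mathsf A_Mf=\big|F_{M\mathbb Z^d\setminus\{0\}}\big|\quad\text{almost everywhere}, \tag{7}
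$$
where the series converges in $L^2$.

In this subsection, fix integers $N\ge J$ and $L\ge1$, and a set
$$
\Omega\subset\{\eta\in\mathbb Z^d:|\eta_1|\ge NL,\ |\eta|_\infty<2NL\}.
$$
Normalize $f$ so that $\sum_{\xi\in\Omega+K}|\hat f(\xi)|^2=1$. Put
$$
X_M=\Omega\cap M\mathbb Z^d,\qquad G=\max_{N\le M<2N}|F_{X_M}|.
$$

**Lemma B.1.** *For every $\varepsilon>0$ and $A\ge1$, there is a function $g\ge0$ such that*
$$
G\le C\,(L^d/A)^{1/2}+g,\qquad \|g\|_2^2\le CJA^\varepsilon,
$$
*where $C$ depends only on $d$ and $\varepsilon$.*

The proof discards a few frequencies from each $X_M$ and bounds the rest by a square function with small overlap. Step 2 is a Halász–Montgomery large values argument (Montgomery, 1971). Step 4 describes integers with large common divisors as simple rational multiples of a center, a viewpoint also found in Green and Walker (2021).

*Proof.* We first record three facts. For any finite family $S_i\subset\Omega$, Parseval's identity and the normalization give
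$$
\sum_i\|F_{S_i}\|_2^2\le\max_{\xi\in\mathbb Z^d}\sum_i\#\big(S_i\cap(\xi+K)\big). \tag{8}
$$
Since $M\ge J$, each translate of $K$ contains at most one point of $X_M$. Hence
$$
\|F_S\|_\infty\le(\#S)^{1/2}\|F_S\|_2\le(\#S)^{1/2}\qquad(S\subset X_M). \tag{9}
$$
Each $\eta\in X_M$ equals $Mj$ with $j_1\ne0$ and $|j|_\infty<2L$. So $\#X_M\le(4L)^d$, and each value of $\eta_1$ occurs at most $(4L)^{d-1}$ times. In particular, for every positive integer $l$,
$$
\#\{\eta\in X_M:l\mid\eta_1\}\le(4L)^dN/l. \tag{10}
$$

Put $\lambda=(L^d/A)^{1/2}$. Call a subset of $X_M$ *negligible* if it has at most $CL^d/A$ elements. By (9), it contributes $O(\lambda)$ at every point. If $A<2$, all of $X_M$ is negligible and we take $g=0$. Assume from now on that $A\ge2$.

Let $C_2=1296\cdot4^{d-1}$ and $C_1=\sqrt{C_2}+20\cdot2^d$. Call $M\in[N,2N)$ *heavy* if $\|F_{X_M}\|_\infty>C_1\lambda$. Only heavy sizes need to be considered, and we may assume that there is at least one.

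**Step 1: the case $A^4\le J$.** Let $\mathcal M$ be any nonempty set of at most $AJ+1$ heavy sizes. Apply Lemma A.3, in which now $h\le3A$, and put
$$
Y=\{\eta\in\Omega:\nu(\eta_1)>400J\}.
$$
Counting both signs of $\eta_1$ gives
$$
\#(X_M\cap Y)\le48L(3A)^3J^{-1}(4L)^{d-1}\le C_2L^d/A.
$$

Define $g^2=\sum_{M\in\mathcal M}|F_{X_M\setminus Y}|^2$. Suppose that $\xi+K$ contains a point $\eta\in\Omega\setminus Y$. Every $M\in\mathcal M$ for which $X_M$ meets $\xi+K$ is then counted by $\nu(\eta_1)$. So (8) gives $\|g\|_2^2\le400J$.

On the other hand, each $M\in\mathcal M$ satisfies $\|F_{X_M\setminus Y}\|_\infty\ge20\cdot2^d\lambda$. By (9), this implies $\|F_{X_M\setminus Y}\|_2^2\ge400/A$. It follows that $\#\mathcal M\le AJ$.

There is therefore no set of $\lfloor AJ\rfloor+1$ heavy sizes. We may take $\mathcal M$ to consist of all heavy sizes, and the corresponding $g$ proves the lemma in this case.

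**Step 2: counting heavy sizes when $J<A^4$.** Let $m$ be the number of heavy sizes and put $A_1=AJ^d$.

If $\operatorname{lcm}(M,M')\le A_1N$, then $M'/M$ is a ratio of two positive integers not exceeding $A_1$. Each $M$ has at most $A_1^2$ such partners. For all other pairs, (10) gives $\#(X_M\cap X_{M'})\le(4L)^d/A_1$.

By (8), $\sum_{\eta\in\Omega}|F(\eta)|^2\le J^d$. The Cauchy–Schwarz inequality now yields
$$
\begin{aligned}
m^2C_1^2\lambda^2&\le\Big(\sum_{M\text{ heavy}}\sum_{\eta\in X_M}|F(\eta)|\Big)^2
\le J^d\sum_{M,M'\text{ heavy}}\#(X_M\cap X_{M'})\\
&\le J^d(4L)^d\big(mA_1^2+m^2/A_1\big).
\end{aligned}
$$
Since $C_1^2\ge2\cdot4^d$, we obtain $m\le A_1^3\le A^{12d+3}$.

For the remaining steps, set
$$
B=A^{24d+7},\qquad\delta=\frac{\varepsilon}{4(24d+7)},\qquad r=\max(3,\lceil1/\delta\rceil),\qquad U=B^r.
$$
Then $m^2\le B/A$, $J\le B$ and $B^{4\delta}=A^\varepsilon$.

**Step 3: the case $J<A^4$ and $N\le B^2$.** Every size in the block is at most $U$. Put
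$$
Y=\{\eta\in\Omega:\tau_U(\eta_1)>B^\delta\}.
$$
Lemma A.1, with $\alpha=M$ and $n=2L$, shows that $X_M\cap Y$ is negligible.

Let $g^2=\sum_M|F_{X_M\setminus Y}|^2$. In a translate of $K$, the first coordinate takes $J$ values. Each value that occurs outside $Y$ is divisible by at most $B^\delta$ sizes, and each size contributes at most one point. Thus (8) gives $\|g\|_2^2\le JB^\delta$, as required.

**Step 4: the case $J<A^4$ and $N>B^2$.** Join two distinct heavy sizes by an edge if their least common multiple is at most $BN$. Let $Y$ be the set of $\eta\in\Omega$ for which $\eta_1$ is divisible by two distinct, nonadjacent heavy sizes. By (10),
$$
\#(X_M\cap Y)\le m^2(4L)^d/B\le(4L)^d/A,
$$
so $X_M\cap Y$ is negligible.

Let $X=\bigcup_{M\text{ heavy}}X_M$. We claim that
$$
\#\big((X\setminus Y)\cap(\xi+K)\big)\le J\qquad\text{for every }\xi. \tag{11}
$$
Suppose that $\eta\in X_M$ and $\eta'\in X_{M'}$ lie in this set, with $M,M'$ heavy and $\eta_1=\eta_1'$. Then $M$ and $M'$ are equal or adjacent, so $\gcd(M,M')\ge N/B>J$. This integer divides every coordinate of $\eta-\eta'$, whereas $|\eta-\eta'|_\infty<J$. Hence $\eta=\eta'$, which proves (11).

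Apply Lemma A.2 to the graph. It gives clusters with $\chi\le CB^{2\delta}$ colors. Fix a cluster $\mathcal C$ with center $M_*$. Along an edge, the ratio of the sizes has numerator and denominator at most $B$. Each $M\in\mathcal C$ therefore has the form
$$
M=M_*\,\alpha/\beta,\qquad \gcd(\alpha,\beta)=1,\qquad1\le\alpha,\beta\le U.
$$

For $\eta\in\Omega$, write $\gcd(\eta_1,\dots,\eta_d)/M_*=u(\eta)/w(\eta)$ in lowest terms. The size $M$ divides all coordinates of $\eta$ exactly when $u\beta/(w\alpha)$ is an integer. By coprimality,
$$
\eta\in X_M\iff\alpha\mid u(\eta)\ \text{ and }\ w(\eta)\mid\beta. \tag{12}
$$

Define
$$
Z_{\mathcal C}=\Big\{\eta\in\bigcup_{M\in\mathcal C}X_M:\ \eta\notin Y,\ \tau_U(u(\eta))\le B^\delta\Big\}.
$$
If $M\in\mathcal C$ and $\eta=Mj\in X_M$, then $u(\eta)$ divides $\alpha j_1$. Lemma A.1 and the bound on $X_M\cap Y$ show that $X_M\setminus Z_{\mathcal C}$ is negligible.

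For positive integers $\alpha,w\le U$, introduce the pieces
$$
S(\mathcal C,\alpha,w)=\{\eta\in Z_{\mathcal C}:\alpha\mid u(\eta),\ w(\eta)=w\}.
$$
By (12), for $M=M_*\alpha/\beta\in\mathcal C$, the set $X_M\cap Z_{\mathcal C}$ is the disjoint union of the $\tau(\beta)$ pieces $S(\mathcal C,\alpha,w)$ with $w\mid\beta$. Consequently $|F_{X_M\cap Z_{\mathcal C}}|\le g$, where
$$
g^2=\Big(\max_{\beta\le U}\tau(\beta)\Big)\sum_{\mathcal C,\alpha,w}|F_{S(\mathcal C,\alpha,w)}|^2.
$$

A frequency outside $Y$ belongs to $Z_{\mathcal C}$ for at most one cluster of each color. For each such cluster it belongs to at most $B^\delta$ pieces. All pieces lie in $X\setminus Y$. Combining (8), (11) and the divisor bound gives
$$
\|g\|_2^2\le CB^\delta\cdot\chi B^\delta\cdot J\le CJA^\varepsilon.\qquad∎
$$

**Lemma B.2.** *For $2<q\le\infty$, we have $\|G\|_q\le C_{d,q}\,J^{1/q}L^{\gamma(q)}$.*

*Proof.* The case $q=\infty$ follows from (9). Otherwise take $\varepsilon=(q-2)/4$ in Lemma B.1, with its constant enlarged so that $C\ge2^d$. Put $t_0=2CL^{d/2}$, so that $G\le t_0$. For $0<t\le t_0$, choose $A=(t_0/t)^2$. Chebyshev's inequality gives
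$$
\operatorname{meas}\{G>t\}\le\operatorname{meas}\{g>t/2\}\le4CJ\,(t_0/t)^{(q-2)/2}\,t^{-2}.
$$
Integrating against $qt^{q-1}\,dt$ yields $\|G\|_q^q\le C'Jt_0^{q-2}$. ∎

### B.3 Proof of Lemma 3.4

For $l\ge0$, define
$$
\Omega_l=\{\eta:2^lN\le|\eta|_\infty<2^{l+1}N\},\qquad g_l=N^s\sup_{M\ge N}|F_{\Omega_l\cap M\mathbb Z^d}|,
$$
$$
c_l=(2^lN)^s\Big(\sum_{\xi\in\Omega_l+K}|\hat f(\xi)|^2\Big)^{1/2}.
$$
Every $\xi\in\Omega_l+K$ satisfies $2^{l-1}N<|\xi|_\infty<2^{l+2}N$. Hence $\|c\|_{\ell^2}\le C[f]_s$. By (7),
$$
N^s\sup_{M\ge N}\mathsf A_Mf\le g:=\sum_{l\ge0}g_l\quad\text{almost everywhere}.
$$

Split $\Omega_l$ into $d$ sets according to the first coordinate at which $|\eta|_\infty$ is attained. Split the sizes into the blocks $[2^iN,2^{i+1}N)$ with $0\le i\le l$; larger sizes contribute nothing. After a permutation of coordinates, Lemma B.2 applies to each part with $L=2^{l-i}$. Summing the geometric series in $i$ gives
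$$
\|g_l\|_q\le C_{d,q}\,J^{1/q}\,2^{l(\gamma(q)-s)}c_l\qquad(2<q\le\infty). \tag{13}
$$

**Proof of (4) for $s>d/2$.** Sum (13) with $q=\infty$.

**Proof of (4) for $s=d/2$.** We may assume $2<p<\infty$. Using (13) with $q=p$ and with $q=\infty$ gives
$$
\|g_l\|_p\le C\min\{1,(J2^{-ld})^{1/p}\}\,c_l.
$$
The Cauchy–Schwarz inequality yields $\|g\|_p\le C\sqrt{1+\log J}\,\|c\|_{\ell^2}$.

**Proof of (4) for $0<s<d/2$.** It suffices to treat the largest admissible exponent, for which $1/p=1/2-s/d$. We use the standard real interpolation argument.

Fix $q\in(2,p)$ and put $\mu_i=J2^{-id}$ for $i\in\mathbb Z$. Estimate (13) becomes
$$
\|g_l\|_\infty\le CJ^{1/p}\mu_l^{-1/p}c_l,\qquad\|g_l\|_q\le CJ^{1/p}\mu_l^{1/q-1/p}c_l.
$$
Let $g^*$ be the decreasing rearrangement of $g$ on $(0,\infty)$, and let $\rho=d\min(1/p,1/q-1/p)>0$. By Chebyshev's inequality,
$$
g^*(\mu_i)\le\sum_{l\le i}\|g_l\|_\infty+\mu_i^{-1/q}\sum_{l>i}\|g_l\|_q\le CJ^{1/p}\mu_i^{-1/p}\sum_{l\ge0}2^{-\rho|l-i|}c_l.
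$$
Young's inequality for sequences now gives
$$
\|g\|_p^p\le\sum_{i\in\mathbb Z}\mu_{i-1}\,g^*(\mu_i)^p\le CJ\|c\|_{\ell^p}^p\le CJ\|c\|_{\ell^2}^p.
$$
Since $J^{1/p}\asymp\omega_s(J)$, this proves (4).

**Proof of (5).** Let $\tilde f$ be the vector-valued function with zero mean whose Fourier coefficient at $j\ne0$ is $F(Nj)$. The frequencies $k+Nj$ with $k\in K$ are distinct and satisfy $|k+Nj|\ge N|j|/2$. Thus $[\tilde f]_s\le2^sN^{-s}[f]_s$.

Write $\mathsf A^0$ for the aliasing error with $k_{\max}=0$. By (7),
$$
\mathsf A_{mN}f(x)=\mathsf A_m^0\tilde f(Nx)\quad\text{almost everywhere}.
$$
The map $x\mapsto Nx$ preserves measure, and the constant in (4) does not depend on the number of components. Applying (4) to $\tilde f$, with $J$ and the base size both equal to one, proves (5).

**Almost everywhere convergence.** Let $(c_l)$ be the sequence defined above for $N=J$. Choose $q>2$ with $\gamma(q)<s$. For $N_i=2^iJ$, estimate (13) gives
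$$
\Big\|N_i^s\sup_{M\ge N_i}\mathsf A_Mf\Big\|_2\le CJ^{1/q}\sum_{l\ge0}2^{-l(s-\gamma(q))}c_{i+l}.
$$
The right side is square summable in $i$. The functions on the left therefore tend to zero almost everywhere. Since $\sup_{M\ge N}\mathsf A_Mf$ decreases with $N$, the conclusion extends to all $N$. ∎

### B.4 Proofs of Theorem 3.5 and Corollary 3.6

At a common grid point $y$, compare both discrete outputs with $\Psi_\theta(a)(y)$. By (3),
$$
E_{M,M'}(x)\le L_\sigma D^2\sum_{t=0}^{T-1}\Gamma^{T-1-t}\big(\mathsf A_Mv_t(x)+\mathsf A_{M'}v_t(x)\big). \tag{14}
$$
Take the appropriate supremum and apply Lemma 3.4 to each $v_t$. This proves both norm bounds and the almost everywhere statement. The bound on $V_s$ is part of Lemma 3.3.

If $a$ is continuous, each $E_{M,M'}$ is continuous in $x$. For $s>d/2$, the bound with $p=\infty$ therefore holds at every $x$. This proves Theorem 3.5.

Now let $d=1$ and let $f\in H^1$ be continuous. Its Fourier series converges absolutely, so (7) holds everywhere. For $|k|<M/2$,
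$$
\sum_{j\ne0}(k+Mj)^{-2}\le2M^{-2}\sum_{j\ge1}(j-\tfrac12)^{-2}=\pi^2M^{-2}.
$$
The Cauchy–Schwarz inequality gives $\mathsf A_Mf\le\pi[f]_1/M=\|f'\|_2/(2M)$. Insert this into (14) and use $[v_t]_1\le D\Gamma^t[a]_1$ from Appendix B.1. This proves Corollary 3.6. ∎

### B.5 Proof of Theorem 4.1

**Part 1.** Take $r_0=1$ and $r_k=0$ otherwise, so that (6) is the average of $a$ over the grid. Let $\varphi$ be a real trigonometric polynomial with zero mean, and put $a(x)=\varphi(Nx)$. The average over $x+\Lambda_N$ is $a(x)$. The average over $x+\Lambda_{mN}$ is zero for large $m$. Thus
$$
E_N^{\rm nest}(x)\ge|\varphi(Nx)|,\qquad[a]_s=N^s[\varphi]_s. \tag{15}
$$
For $\varphi(x)=\cos(2\pi x_1)$, we have $|\varphi|\ge2^{-1/2}=[\varphi]_s$ on half of the torus. This proves part 1.

**Part 2.** Put
$$
L=\Big\lfloor\frac{J^{1/d}}{18d\,4^{d+1}}\Big\rfloor.
$$
If $L=0$, then $J$ is bounded in terms of $d$, and part 1 suffices. Otherwise let $\Sigma=\sum_{i=1}^Li^{d-1-2s}$, so that $\Sigma\asymp\omega_s(J)^2$.

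Take $r_k=J^{-d/2}$ for all $k\in K$. Define a real trigonometric polynomial by
$$
\hat a(\xi)=|\xi|^{-2s}\quad\text{if }J/2<|\xi|_\infty\le3JL,
$$
and $\hat a(\xi)=0$ otherwise. Then $[a]_s^2\le CJ^{d-2s}\Sigma$.

Let $n_0=\lfloor J^{1/d}\rfloor\ge J^{1/d}/2$. For each positive integer $q$, the set where $\operatorname{dist}_\infty(qx,\mathbb Z^d)\le1/n_0$ has measure at most $(2/n_0)^d$. The union of these sets over $q\le2^{-d-1}n_0^d$ has measure at most $1/2$.

Fix $x$ outside this union. Dirichlet's theorem gives $q$ with $2^{-d-1}n_0^d<q\le J$, and a point $y\in x+\Lambda_q$ with
$$
|y|_\infty\le\frac1{qn_0}\le4^{d+1}J^{-1-1/d}.
$$
By the choice of $L$, we have $|\xi\cdot y|\le1/6$ on the support of $\hat a$. Hence $\cos(2\pi\xi\cdot y)\ge1/2$ there.

Choose a multiple $M$ of $q$ in $[J,2J)$. Then $y\in x+\Lambda_M$, and (6) gives
$$
\Psi_\theta^{M,x}(a)(y)=J^{-d/2}\sum_{k\in K}\sum_{j\in\mathbb Z^d}\hat a(k+Mj)\cos\big(2\pi(k+Mj)\cdot y\big).
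$$
All terms are nonnegative. For $0<|j|_\infty\le L$, we have $\hat a(k+Mj)\ge c(J|j|_\infty)^{-2s}$. Therefore
$$
\Psi_\theta^{M,x}(a)(y)\ge c\,J^{d/2-2s}\Sigma\ge c'\,\omega_s(J)J^{-s}[a]_s.
$$
If $M'$ is a sufficiently large multiple of $M$, then $\hat a$ vanishes on $K+M'\mathbb Z^d$, so $\Psi_\theta^{M',x}(a)=0$. The point $y$ belongs to both grids. This proves part 2.

**Part 3.** Use the averaging network of part 1. If the ratio were bounded, (15) would give $\|\varphi\|_p\le C[\varphi]_s$ for all real trigonometric polynomials with zero mean. By density, $H^s\subset L^p$. The only nonadmissible pair for which this embedding holds is $(s,p)=(0,2)$.

For that pair we use the arithmetic independence that underlies Rudin's counterexample (1964). Take distinct primes $p_1,\dots,p_m$ with product $n$. For uniformly distributed $z\in\mathbb T$, the residues
$$
z_i=\lfloor nz\rfloor\bmod p_i\in\{0,\dots,p_i-1\}
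$$
are independent and uniform. Averaging a function of these residues over the translates $z+j/p_i$ averages over $z_i$ and leaves the other residues unchanged. Denote this operation by $\mathcal R_i$.

Let $\zeta(z)\in\{0,1\}^m$ be the vector of parities of the $z_i$. Each coordinate takes each value with probability at least $1/3$. Choose $S\subset\{0,1\}^m$ by including every vertex independently with probability $1/m$, and put $\varphi=\mathbf 1_S\circ\zeta$. Then $\mathbb E\|\varphi\|_2^2=1/m$.

For each $z$, with probability at least $1-e^{-1}$, the set $S$ contains one of the $m$ neighbors of $\zeta(z)$ in the cube. In that event $\max_i\mathcal R_i\varphi(z)\ge1/3$. Hence
$$
\mathbb E\Big\|\max_i\mathcal R_i\varphi\Big\|_2^2\ge\frac{1-e^{-1}}9>\frac1{15}.
$$
Some choice of $S$ therefore satisfies $\|\max_i\mathcal R_i\varphi\|_2>\sqrt{m/15}\,\|\varphi\|_2$. For $m\ge15$, this $\varphi$ is nonconstant.

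Set $a(x)=\varphi(Nx_1)$. Its average over $x+\Lambda_N$ is $a(x)$, and its average over $x+\Lambda_{p_iN}$ is $\mathcal R_i\varphi(Nx_1)$. Thus
$$
\|E_N^{\rm nest}\|_2\ge\big(\sqrt{m/15}-1\big)\|a\|_2\ge\big(\sqrt{m/15}-1\big)[a]_0.
$$
Letting $m\to\infty$ proves part 3. ∎
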